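\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}[1]{\mathrm P\!\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GN}{\mathcal N}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\va}{\mathbf a}\newcommand{\vc}{\mathbf c}\newcommand{\ve}{\mathbf e}
\newcommand{\vg}{\mathbf g}\newcommand{\vp}{\mathbf p}\newcommand{\vr}{\mathbf r}
\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\vo}{\mathbf 0}\newcommand{\vxi}{\bm\xi}\newcommand{\vze}{\bm\zeta}
\newcommand{\mA}{\mathbf A}\newcommand{\mI}{\mathbf I}\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}

\title{Subspace Outlier Detection and Denoising at the Noise Limit}
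\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the separation of Gaussian outliers from noisy observations of points in an unknown union of $L$ subspaces of $\R^m$ of dimension $d$. For large $L$ and $d+\log L\ll m$, we determine the exact noise threshold. Below it, a polynomial-time algorithm classifies almost all points correctly, given polynomially many of them. No assumption is made on the subspaces or on the positions of the points within them. Above it, the task can be impossible even with the subspaces known. For $d\gg\log L$ the critical noise variance is $m/(2\sqrt{d\log L})$, which exceeds the guarantee for inner-product thresholding by a factor of order $\sqrt m$. We deduce that any large bounded data set can be denoised in polynomial time nearly as accurately as the best union of $L$ subspaces fits it, at a noise level of optimal order.
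\end{abstract}

\section{Introduction}

Consider $N$ points in $\R^m$. Some are unit vectors from a union of $L$ unknown subspaces of dimension at most $d$, observed in Gaussian noise of total variance $\sigma^2$. The others are outliers without any structure. Subspace clustering \cite{vidal} discards the outliers, groups the remaining points by subspace, and fits a subspace to each group, after which the noise can be removed by projection. We ask how much noise the first and the last of these tasks, outlier detection and denoising, can tolerate.

For noiseless data, outlier detection in a union of subspaces was analyzed by Soltanolkotabi and Cand\`es \cite{sc} and by You, Robinson, and Vidal \cite{yrv}. Clustering with bounded $\sigma$ is treated in \cite{sec}. Heckel and B\"olcskei \cite{hb,hb2} found that $\sigma$ may even be large. They declare a point an outlier if all its inner products with other points are small. For inliers drawn uniformly from the unit spheres of the subspaces, they prove that this rule succeeds if
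\begin{equation}\label{eq:hb}
1+\sigma^2\le c\sqrt{m/(d\log N)}.
\end{equation}
The square root reflects the noise in an inner product, which is of order $\sigma^2/\sqrt m$.

An oracle that knows the subspaces can do far better. It projects each point onto each subspace and thresholds the energy, that is, it runs a bank of matched subspace detectors \cite{sf,lb}. Imitating the oracle seems to require finding the subspaces first, and efficient methods for this need further assumptions. Robust subspace recovery \cite{hm,lz,jv} deals with one subspace and little or no noise. Liu and Li \cite{ll} and Diakonikolas and Kane \cite{dk} handle large noise in polynomial time when each cluster is a single point plus noise. Gatmiry, Kelner, and Lee \cite{gkl} allow small balls in place of points, in quasi-polynomial time. For separated Gaussian clusters on subspaces, the algorithm of Anderson et al.\ \cite{abbks} is polynomial in $m$ but not in $L$.

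\paragraph*{Contributions:}
We show that the oracle can be matched without finding the subspaces. We introduce an algorithm, boosted polynomial thresholding (BPT), that learns a single test from noisy unlabeled data. For any signal distribution, this test accepts nearly everything that any given matched subspace detector accepts. It follows that outliers can be detected in polynomial time up to the oracle's noise threshold, including the constant, for arbitrary subspaces and arbitrary points in them. We prove a matching converse. Finally, we turn the test into a denoiser that competes with the best union of subspaces on every data set.

\paragraph*{Notation:}
Vectors and matrices are set in boldface. $\norm{\cdot}$ and $\norm{\cdot}_F$ are the Euclidean and Frobenius norms, $\mP_S$ is the orthogonal projection onto $S$, and $a\wedge b=\min(a,b)$. Logarithms are natural. Unless defined otherwise, $\vg$ and $\vz$, with or without indices and primes, are independent $\GN(\vo,\mI)$ vectors, and $\vze$ is distributed as $\vg+i\vz$. For a real homogeneous polynomial $f$ of degree $n$ we use the Fock norm $\norm{f}^2=2^{-n}\E|f(\vze)|^2$. Running times count real arithmetic operations and Gaussian draws, with symmetric eigendecompositions charged at polynomial cost.

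\section{Problem statement and the BPT algorithm}

We adopt the noise and outlier model of \cite[Thm.~2]{hb}. The observations are
\begin{equation}\label{eq:model}
\vx_j=\frac{\vy_j+\ve_j}{\sqrt{1+\sigma^2}},\qquad j=1,\dots,N,
\end{equation}
with $\ve_j$ i.i.d.\ $\GN(\vo,(\sigma^2/m)\mI)$. For an inlier, $\vy_j$ is a unit vector in $S_1\cup\dots\cup S_L$, where $\dim S_l\le d$. For an outlier, $\vy_j$ is an independent $\GN(\vo,\mI/m)$ vector, so that $\vx_j\sim\GN(\vo,\mI/m)$. The subspaces, the inliers $\vy_j$, and the set of outlier indices are deterministic, arbitrary, and unknown. We are given $\sigma$ and the upper bounds $d$ and $L$.

We will repeatedly \emph{split} an observation, a device known as data fission \cite{fission}. A vector with noise covariance $v\mI$ yields copies of the same signal with independent noise of covariances $v_j\mI$ whenever $\sum_j1/v_j\le1/v$. To obtain them, add jointly Gaussian vectors with cross-covariances $(v_j1_{\{j=j'\}}-v)\mI$.

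BPT is stated in normalized form. Let $\vy$ be a random vector with unknown distribution. The algorithm receives i.i.d.\ training samples distributed as $\vy+\vg/\sqrt{1+3\eta}$. It returns a randomized test for the slightly noisier input $\vx=\vy+\vg$. Put $\tau=2/\sqrt\eta$. A \emph{lift} of $\vx$ is the random pair of complex vectors
\[
\vw=\vx+\vv+i\tau\vz,\qquad \vw'=\vx+\vv'+i\tau\vz',
\]
where $\vv,\vv'$ are centered Gaussian with covariances $(\tau^2-1)\mI$ and cross-covariance $-\mI$. For $\vx=\vy+\vg$ the lift equals $(\vy+\tau\vze,\vy+\tau\vze')$ with $\vze,\vze'$ independent.

\medskip\noindent
{\bf The BPT algorithm.} The parameters are $\eta,K,T,D,R,\delta$. The algorithm maintains a randomized score function $H\colon\R^m\to[0,1]$, initially zero. Let $V_0$ be the space of constant polynomials. In each round, carry out Steps 1 and 2 for $t=1,\dots,T$, and then Step 3. Every expectation is estimated from fresh samples.

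{\bf Step 1:} Form the span of all products of a polynomial in $V_{t-1}$ with a quadratic monomial. Let the vector $\Phi_t$ list a basis of this span that is orthonormal for a Monte Carlo estimate of the Fock norm. Put $\vu_t(\vw)=\operatorname{Re}\Phi_t(\vw)$, and let $\vxi_t(\vw)$ be the projection of $\vu_t(\vw)$ onto the ball of radius $R$.

{\bf Step 2:} Split a training sample into $\vx^{(0)}=\vy+\sqrt{1-\eta}\,\vg_0$ and $\vx^{(j)}=\vy+\sqrt{3/\eta}\,\vg_j$, $j=1,2$. Set
\[
\vp_j=\big(1-H(\vx^{(0)}+\sqrt\eta\,\vz_j)\big)\;\vxi_t\big(\vx^{(j)}+\vz_j/\sqrt\eta+i\tau\vz_j'\big),
\qquad \mQ_t^+=\E[\vp_1\vp_2^T].
\]
Define $\mQ_t^-$ in the same way, with $\vy=\vo$ and with $H$ in place of $1-H$. Compute a symmetric estimate $\hat\mQ_t$ of $\mQ_t^++\mQ_t^-$. Retain the eigenvectors $\vc$ for its $D$ largest eigenvalues (all eigenvectors if there are fewer). Let $V_t$ be the span of the corresponding polynomials $\vc^T\Phi_t$.

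{\bf Step 3:} Put $\mA_t=\hat\mQ_t/\norm{\hat\mQ_t}_F$, with $0/0=0$. The \emph{probes} are the following functions $h$ of a fresh lift of $\vx$: the constant $1$, the entries of $\vxi_t(\vw)/R$ and of $\vxi_t(\vw)\vxi_t(\vw)^T/R^2$, and
\[
(G_t/R^4)\wedge1,\qquad\text{where } G_t=\big(\vu_t(\vw)^T\mA_t\vu_t(\vw')\big)^2 .
\]
For each probe compute an estimate $\hat\Delta(h)$ of
\[
\Delta(h)=\E\big[(1-H(\vy+\vg))\,h(\vy+\vg)\big]-K\,\E\big[H(\vg)h(\vg)\big].
\]
If $|\hat\Delta(h)|>\delta/2$ for some $h$, add $\operatorname{sign}(\hat\Delta(h))\,\delta h/(4+4K)$ to $H$, clip the result to $[0,1]$, and start a new round. Otherwise stop. The final test \emph{accepts} $\vx$ as an inlier if $H(\vx)\ge1/2$.

\medskip
The polynomials are never expanded. We store $\Phi_t(\vw)$ as a linear map applied to the products of the basis of $V_{t-1}$ with the entries of $\vw\vw^T$. It can therefore be evaluated in time polynomial in $m$, $D$, and $T$.

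\paragraph*{Choice of the parameters:}
Given a false alarm level $\alpha$ and an exponent $\kappa$, we take $K=8/\alpha$, $T=\lceil2\kappa\rceil+2$, $D=\lceil e^{C_3\kappa}\rceil$, $R=m^4e^{C_4\kappa}$, and $\delta=R^{-5}$, where $C_3$ and $C_4$ depend only on $\eta$. The algorithm is halted after at most $16(1+K)/\delta^2+1$ rounds.

\section{Performance guarantees}

Our results are expressed through the rate function of the chi-square distribution,
\[
I(d,s)=\frac12\Big(s-d\log\Big(1+\frac sd\Big)\Big).
\]
Let $r(d,\kappa)$ be the positive solution of $I(d,r)=\kappa$. The matched detector for a $d$-dimensional subspace $S$ accepts $\vx$ if $\norm{\mP_S\vx}^2\ge d+r(d,\kappa)$. By the Chernoff bound, it accepts pure noise with probability at most $e^{-\kappa}$.

\begin{theorem}\label{thm:univ}
Let $0<\eta\le1/2$, $\kappa\ge4$, and $e^{-\kappa}\le\alpha\le1$, and let $\vy$ have any distribution on $\R^m$. Training and evaluating BPT takes at most $(me^\kappa)^{C}$ samples and operations, where $C$ depends only on $\eta$. The test accepts $\vg$ with probability at most $\alpha$. Moreover, for every $d$ and every $d$-dimensional subspace $S$, a fresh point $\vx=\vy+\vg$ satisfies
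\begin{equation}\label{eq:univ}
\PR{\vx\text{ is rejected and }\norm{\mP_S\vx}^2\ge d+r(d,\kappa)}\le200\,e^{-\kappa}/\alpha .
\end{equation}
Both probabilities include the randomness of training.
\end{theorem}

To detect outliers, we train BPT on a random subsample of the data and apply it to all points.

\begin{theorem}\label{thm:out}
For every $\rho\in(0,1)$ there are constants $c,C>0$ with the following property. Let $0<\epsilon\le1/2$, $d+\log(L/\epsilon)\le cm$, and $N\ge(mL/\epsilon)^C$. If
\begin{equation}\label{eq:cond}
I(d,m/\sigma^2)\ge(1+\rho)\log L+C\log(1/\epsilon),
\end{equation}
then, for every instance of \eqref{eq:model}, BPT labels the points as inliers or outliers with at most $\epsilon N$ errors in expectation, in time $N(mL/\epsilon)^C$.
\end{theorem}

\begin{theorem}\label{thm:conv}
Fix $\rho\in(0,1)$. Let $L\to\infty$ and $(d+\log L)/m\to0$, and suppose that
\[
I(d,m/\sigma^2)\le(1-\rho)\log L .
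\]
Then there are $d$-dimensional subspaces $S_1,\dots,S_L$ with the following property. If an inlier is drawn uniformly from the unit sphere of a uniformly chosen $S_l$, the total variation distance between its observation \eqref{eq:model} and an outlier tends to zero.
\end{theorem}

The proofs are in Appendices A, B, and C.

\paragraph*{The threshold:}
For $\epsilon=L^{-o(1)}$, Thms.~\ref{thm:out} and \ref{thm:conv} place the transition at $I(d,m/\sigma_*^2)=\log L$. In particular,
\[
\sigma_*^2\sim\frac{m}{2\sqrt{d\log L}}\quad\text{if }d\gg\log L,
\qquad
\sigma_*^2\sim\frac{m}{2\log L}\quad\text{if }d\ll\log L .
\]
The converse holds for uniformly distributed inliers, known subspaces, and unlimited computation. The algorithm needs none of these. The threshold is thus unaffected by adversarial placement of the points, by ignorance of the subspaces, and by the restriction to polynomial time.

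\paragraph*{Why BPT works:}
The matched detector can be replaced by a polynomial of degree $O(\kappa)$ in $q(\vx)=\norm{\mP_S\vx}^2$. Steps 1 and 2 try to build the powers of $q$ one factor at a time, keeping only $D$ directions at each degree. This recursion is the implicit moment method of \cite{ll,dk}. There it succeeds because the moment matrices have rank at most $L$. Here they can have any rank, and other structure in the data can crowd out the powers of $q$. The key observation is that crowding forces $\hat\mQ_t$ to have a large Frobenius norm. In that case $G_t$ itself distinguishes the data from noise, and the score improves. Once no probe improves the score, the discarded directions are negligible for every $S$.

The update in Step 3 is the boosting argument of Trevisan, Tulsiani, and Vadhan \cite{ttv}. Turning a large moment matrix into a test goes back to the filters of robust estimation \cite{dkk}. The two queries to $H$ that share $\vx^{(0)}$ are modeled on the Goldreich--Levin algorithm \cite{gl}. They let us reweight the data by $H$ while spending only a fraction $O(\eta)$ of the signal-to-noise ratio, which is why the constant is sharp.

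\paragraph*{Comparison with inner-product thresholding:}
For $d\ge\log L$, the noise variance allowed by \eqref{eq:cond} exceeds that in \eqref{eq:hb} by a factor of order at least $\sqrt m$, and the inliers need not be uniformly distributed. The rule of \cite{hb} keeps other advantages. It is fast, it needs few points per subspace, and it classifies every point correctly. BPT controls the fraction of errors, so $\epsilon$ must be small relative to the fraction of inliers. Its exponent $C$ is large, and we do not propose it as a practical method.

\section{Denoising}

We now drop the subspace assumption altogether. Let $\vy_1,\dots,\vy_N$ be any points in the unit ball, and let
\[
\OPT=\min_{S_1,\dots,S_L}\frac1N\sum_{j=1}^N\min_l\norm{\vy_j-\mP_{S_l}\vy_j}^2,
\]
where the minimum is over $d$-dimensional subspaces. This is the error of optimal subspace clustering on the \emph{clean} data. Deciding whether it vanishes is NP-hard already for $m=3$ and $d=2$, as this includes covering planar points by $L$ lines \cite{mt}.

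\begin{theorem}\label{thm:den}
There are absolute constants $c,C>0$ and an algorithm with the following property. Let $0<\epsilon\le1/2$, $N\ge(mL/\epsilon)^C$, and
\begin{equation}\label{eq:dencond}
\sigma^2(d+\log L)/m\le c\,\epsilon^5 .
\end{equation}
Given only the points $\vy_j+\ve_j$, with $\ve_j$ as in \eqref{eq:model}, the algorithm computes, in expected time $N(mL/\epsilon)^C$, estimates satisfying
\[
\frac1N\sum_{j=1}^N\E\norm{\hat\vy_j-\vy_j}^2\le\OPT+\epsilon .
\]
Conversely, let $d_*=\max(d,\log L)\le m$. There is a distribution on the unit vectors in a union of $L$ subspaces of dimension at most $d$ under which every estimator has mean squared error at least $1-\sqrt{2m/(\sigma^2d_*)}$.
\end{theorem}

The proof is in Appendix D. For fixed $\epsilon$, Cond.~\eqref{eq:dencond} is optimal up to a constant factor. For $d\ge\log L$ it asks that $\sigma\sqrt{d/m}$ be small, whereas the clustering condition in \cite{hb} involves $\sigma(1+\sigma)\sqrt{d/m}$. The algorithm returns neither labels nor subspaces, so it is improper in the sense of Hazan and Ma \cite{hazan}. We do not expect the power $\epsilon^5$ to be optimal.

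\section*{Appendix A: Proof of Thm.~\ref{thm:univ}}

We use the following standard facts.

(a) The map $(Wf)(\vx)=\E f(\vx+i\vz)$ sends monomials to products of Hermite polynomials. It is an isometry from the Fock norm to the Gaussian $L^2$ norm, and different degrees have orthogonal images. In the Fock inner product, multiplication by a coordinate is adjoint to differentiation in that coordinate \cite{janson}.

(b) If $G$ is a sum of squares of real polynomials of degree at most $n$ in Gaussian variables, then $\E G^2\le9^n(\E G)^2$ by hypercontractivity \cite{janson}. Hence $\PR{G\ge\E G/2}\ge9^{-n}/4$ by the Paley--Zygmund inequality.

(c) Let $\vg,\tilde\vg$ be jointly Gaussian standard vectors with cross-covariance $\varrho\mI$, $0\le\varrho\le1/2$. Reverse hypercontractivity \cite{borell} gives $\E[f_1(\vg)f_2(\tilde\vg)]\ge(\E\sqrt{f_1})^2(\E\sqrt{f_2})^2$ for $f_1,f_2\ge0$. For $[0,1]$-valued functions this is at least $(\E f_1)^2(\E f_2)^2$.

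(d) If $\dim S=d$ and $\norm{\mP_S\vy}^2=s$, then for $a\ge0$ \cite[Lemma~8.1]{birge},
\[
\PR{\norm{\mP_S(\vy+\vg)}^2\le d+s-a}\le\exp\big(-a^2/(4d+8s)\big).
\]

(e) Since $\partial_sI=s/(2d+2s)$, we have $I(d,as)\le a^2I(d,s)$ for $a\ge1$, and $r=r(d,\kappa)$ satisfies
\[
\kappa\le\frac{r^2}{2(d+r)}\le2\kappa,\qquad\text{hence}\qquad r\le4\kappa+2\sqrt{d\kappa}\le d+5\kappa .
\]

Set $M=e^{C_0\kappa}$, $\beta=e^{-C_1\kappa}$, and $\theta=e^{-C_2\kappa}$. The constants $C_0,\dots,C_4$ are chosen in this order, each sufficiently large in terms of $\eta$ and its predecessors. Note that $K\le8e^\kappa$, $T\le3\kappa$, and that $\Phi_t$ has at most $m^2D\le R$ entries.

\paragraph*{Step 1: Termination.}
Call a run \emph{accurate} if, in every round,
\begin{itemize}
\item the Fock Gram matrix of each $\Phi_t$ has its eigenvalues in $[1/2,2]$,
\item each $\hat\mQ_t$ has Frobenius error at most $1/R$, and
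\item each $\hat\Delta(h)$ has error at most $\delta/4$.
\end{itemize}
In an orthonormal basis, the Gram matrix estimated from $n$ draws has mean squared Frobenius error at most $9^{2T}(m^2D)^2/n$, by (b). The other estimates are averages of quantities of norm at most $2R^2+1+K$. By Chebyshev's inequality and a union bound, $(me^\kappa)^{O(1)}$ samples make the run accurate with probability at least $1-e^{-\kappa}/2$. Evaluating $H$ takes one probe evaluation per past round, so the total cost is also polynomial.

Fix an accurate run. The potential $\E(1-H(\vy+\vg))^2+K\,\E H(\vg)^2$ starts at $1$. Adding $ah$ to $H$ changes it by at most $-2a\Delta(h)+a^2(1+K)$, and clipping does not increase it. Each update therefore lowers it by at least $\delta^2/(16+16K)$. Thus the algorithm stops through Step 3, and at that point $|\Delta(h)|\le\delta$ for all probes. Also, $\PR{H(\vg)\ge1/2}\le4/K=\alpha/2$. Adding the probability of an inaccurate run proves the false alarm bound.

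From now on, all objects belong to the last round. Averaging over the internal randomness of $H$, put $\omega^-(\vx)=\E H(\vx)$ and $\omega^+=1-\omega^-$. Let $\bar\omega(\vy)=\E[\omega^+(\vx)\mid\vy]$. We write $\E_0$ for expectation with $\vy=\vo$, and set $\Phi_0=\vxi_0=1$.

\paragraph*{Step 2: Consequences of stopping.}
Let $\norm{\vc}\le1$ and $M_0=2(2\tau^2)^{2T}$. By the definition of the Fock norm, $\E_0(\vc^T\vu_t(\vw))^2\le M_0$. As $\vw$ and $\vw'$ are independent under $\E_0$, it follows that $\E_0G_t\le M_0^2$. Since $|\Delta(h)|\le R^{-5}$ for all probes,
\begin{gather}
\big|\E[\omega^+(\vx)\,\vc^T\vxi_t(\vw)]-K\,\E_0[\omega^-(\vx)\,\vc^T\vxi_t(\vw)]\big|\le1/R,\label{eq:first}\\
\E[\omega^+(\vx)(\vc^T\vxi_t(\vw))^2]\le KM_0+1\le M,\label{eq:second}\\
\E[\omega^+(\vx)(G_t\wedge R^4)]\le KM_0^2+1.\label{eq:fourth}
\end{gather}

We next transfer the last two bounds from $\vx$ to $\vy$. Fix $\vy$. The lift depends on $\vg$ only through the standard Gaussian vector $\operatorname{Re}(\vze+\vze')/\sqrt2$, whose correlation with $\vg$ is $\sqrt2/\tau\le1/2$. Let $G$ be $G_t$ or $\norm{\vu_t(\vw)}^2$, and let $\bar G=\E[G\mid\vy]$. Apply (c) to $\omega^+$ and to the conditional probability of $\{G\ge\bar G/2\}$ given that vector. Together with (b), this yields, for all $a>0$,
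\begin{equation}\label{eq:transfer}
\bar\omega(\vy)^2\,(\bar G\wedge a)\le32\cdot9^{8T}\,\E[\omega^+(\vx)(G\wedge a)\mid\vy].
\end{equation}
Put $v_t(\vy)=\E[\norm{\vu_t(\vw)}^2\mid\vy]$. Since $\norm{\vxi_t}^2=\norm{\vu_t}^2\wedge R^2$, summing \eqref{eq:second} over coordinates and using \eqref{eq:transfer} gives
\begin{equation}\label{eq:v}
\E[\bar\omega^2\,(v_t\wedge R^2)]\le Mm^2D .
\end{equation}

Given $(\vy,\vg_0)$, the vectors $\vp_1,\vp_2$ are i.i.d. Hence $\mQ_t^+=\E[\bm\phi_t\bm\phi_t^T]$ with $\bm\phi_t=\E[\vp_1\mid\vy,\vg_0]$, and likewise for $\mQ_t^-$. In particular, both matrices are positive semidefinite. The two points at which $\vxi_t$ is evaluated in $\vp_1,\vp_2$ are distributed as a lift and are independent of $\vg_0$. Apply the Cauchy--Schwarz inequality given $(\vy,\vg_0)$, and then average over $\vg_0$. This gives
\[
\E[\vp_1^T\mA_t\vp_2\mid\vy]\le\bar\omega(\vy)\,(\bar G_t\wedge R^4)^{1/2}.
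\]
By \eqref{eq:fourth} and \eqref{eq:transfer}, the right side has mean at most $(32\cdot9^{8T}(KM_0^2+1))^{1/2}$. This bounds $\ip{\mA_t}{\mQ_t^+}$. In the same way, $\ip{\mA_t}{\mQ_t^-}\le(\E_0G_t)^{1/2}\le M_0$. Hence $\norm{\hat\mQ_t}_F=\ip{\mA_t}{\hat\mQ_t}\le M$, and all discarded eigenvalues are at most $M/\sqrt D$. For $\vc$ in the unit ball and orthogonal to the retained eigenvectors, we conclude that
\begin{equation}\label{eq:discard}
\vc^T\mQ_t^\pm\vc\le2M/\sqrt D .
\end{equation}

\paragraph*{Step 3: A polynomial version of the matched detector.}
Fix $S$. Let $q(\vw)=\vw^T\mP_S\vw$, $r=r(d,\kappa)$, and $\lambda=r/(2d+2r)$. Let $k$ be the smallest even integer with $k\ge\lambda r$, and put
\[
b=\sqrt{8k(2k+d)},\qquad\tilde q=q/b,\qquad F=\big((q-d)/r\big)^k .
\]
By (e), $\kappa\le k\le T$. Since $r^2\le2k(d+r)$, we have $r\le b$. Clearly $F\ge0$, and $F\ge1$ whenever the matched detector accepts. Now use $|a|^k\le(k/(e\lambda))^ke^{\lambda|a|}$ and
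\[
\E e^{-\lambda(q(\vg)-d)}\le\E e^{\lambda(q(\vg)-d)}=e^{\lambda r-\kappa}
\]
to obtain
\begin{equation}\label{eq:EF}
\E F(\vg)\le2\exp\Big(k\log\frac k{\lambda r}-k+\lambda r-\kappa\Big)\le2\exp\Big(\frac{(k-\lambda r)^2}{\lambda r}-\kappa\Big)\le6e^{-\kappa}\le1 .
\end{equation}

Let $\Delta_S$ be the Laplacian along $S$. Then $\Delta_S(qf)=q\Delta_Sf+4\ip{\mP_S\vx}{\nabla f}+2df$. For $f$ homogeneous of degree $n$, fact (a) gives $\norm{qf}^2\le\norm{\Delta_Sf}^2+(4n+2d)\norm{f}^2$. As $\Delta_S$ is the adjoint of multiplication by $q$, induction on $n$ yields the first relation in
\begin{equation}\label{eq:mult}
\norm{qf}^2\le(n+2)(n+d)\norm{f}^2,\qquad\norm{q^j}^2=\prod_{t=1}^j2t(2t-2+d).
\end{equation}
The second follows from $\Delta_Sq^t=2t(2t-2+d)q^{t-1}$. For $j\le k$ it implies
\[
\norm{\tilde q^j}^2\ge\prod_{t\le j}\frac{t^2}{12k^2}\ge(12e^2)^{-k}\ge100^{-k}.
\]
By rotation invariance, $Wq^j$ is a monic polynomial of degree $j$ in $q$. We can therefore write $F=\sum_{j=0}^k\mu_jW\tilde q^j$. By (a), (b), and \eqref{eq:EF}, $|\mu_j|\,\norm{\tilde q^j}\le3^k$. Hence $|\mu_j|\le30^k$ and $\sum_j|\mu_j|\le M$.

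\paragraph*{Step 4: A surrogate in the learned spaces.}
Set $f_0=\vc_0=1$. For $t=1,\dots,k$, write
\[
\tilde qf_{t-1}=(\vc_t+\va_t)^T\Phi_t,\qquad f_t=\vc_t^T\Phi_t\in V_t,
\]
with $\vc_t$ in the span of the retained eigenvectors and $\va_t$ orthogonal to it. By \eqref{eq:mult},
\[
\norm{\vc_t+\va_t}^2\le2\norm{\tilde qf_{t-1}}^2\le\norm{f_{t-1}}^2/2\le\norm{\vc_{t-1}}^2 .
\]
Thus all $\vc_t$ and $\va_t$ lie in the unit ball. Moreover,
\begin{equation}\label{eq:tele}
\tilde q^j-f_j=\sum_{t=1}^j(\va_t^T\Phi_t)\,\tilde q^{\,j-t}.
\end{equation}
The surrogate for $F$ is $Wf$, where $f=\sum_j\mu_jf_j$.

Call $\vy$ \emph{regular} if $\bar\omega(\vy)\ge\beta$ and, for $1\le t\le k$,
\begin{equation}\label{eq:reg}
v_t(\vy)\le\sqrt R\qquad\text{and}\qquad\E[(\va_t^T\bm\phi_t)^2\mid\vy]\le\theta^2 .
\end{equation}
By \eqref{eq:v}, \eqref{eq:discard}, and Markov's inequality, the irregular $\vy$ have small weight:
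\begin{equation}\label{eq:irr}
\E[\bar\omega\,1_{\rm irr}]\le\beta+\frac{TMm^2D}{\beta\sqrt R}+\frac{2TM}{\theta^2\sqrt D}\le3\beta .
\end{equation}
The bounds \eqref{eq:reg} also hold for $\vy=\vo$ when $\bm\phi_t$ is formed with $\omega^-$. This follows from $v_t(\vo)\le M_0m^2D$ and \eqref{eq:discard}.

\paragraph*{Step 5: Accuracy of the surrogate.}
In this step, either $\vy$ is a fixed regular vector and $\omega=\omega^+$, or $\vy=\vo$ and $\omega=\omega^-$. In the notation of Step 2 of the algorithm, let
\[
\vx=\vx^{(0)}+\sqrt\eta\,\vz_1,\qquad
\vw=\vx^{(1)}+\frac{\vz_1}{\sqrt\eta}+i\tau\vz_1',\qquad
\vw_0=\vy+\frac{\vg_0+i\vg_0'}{\sqrt{1-\eta}} .
\]
The pair $(\vx,\vw)$ has the same law as in a lift. A direct calculation shows that $(\vw-\vx,\vw_0-\vx)$ is independent of $\vx$, and that each block of its second moment matrix, taken without complex conjugation, equals $-\mI$. By Isserlis' formula, its polynomial moments are those of $(i\vz,i\vz)$. Hence, for all polynomials $p$ and $p'$,
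\[
\E[p(\vw)p'(\vw_0)\mid\vx]=W(pp')(\vx).
\]
Conditioning on $(\vg_0,\vg_0')$ now gives the identity
\begin{equation}\label{eq:key}
\E[\omega(\vx)W(pp')(\vx)]=\E\Big[\E[\omega(\vx)p(\vw)\mid\vg_0]\;p'(\vw_0)\Big].
\end{equation}

Take $p=\va_t^T\Phi_t$. The inner expectation in \eqref{eq:key} is real, by the symmetry of $\vz_1'$. Since $\norm{\vu_t-\vxi_t}\le\norm{\vu_t}^2/R$ and $\vw$ is independent of $\vg_0$, it differs from $\va_t^T\bm\phi_t$ by at most $v_t(\vy)/R\le\theta$. By \eqref{eq:reg}, its $L^2$ norm is at most $2\theta$.

Take $p'=\tilde q^{\,n}$ with $n\le k$. We have $\vw_0=\vy+a\vze$ with $a\le\sqrt2$, and
\[
q(\vw_0)=q(\vy)+2a\,\vy^T\mP_S\vze+a^2q(\vze).
\]
For $n\ge1$, the $L^{2n}$ norm of $\vy^T\mP_S\vze$ is at most $\sqrt{2nq(\vy)}\le(q(\vy)+b)/2$. That of $q(\vze)$ is at most $b$, by \eqref{eq:mult}. Hence $p'(\vw_0)$ has $L^2$ norm at most $4^n(1+\tilde q(\vy))^n$.

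Combining \eqref{eq:tele}, \eqref{eq:key}, and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:err}
\big|\E[\omega(\vx)(F-Wf)(\vx)]\big|\le2\theta k(k+1)120^k(1+\tilde q(\vy))^k\le\theta\,10^{3k}(1+\tilde q(\vy))^k .
\end{equation}
Let $B=16(C_1+1)$. If $\tilde q(\vy)\le B$, the right side is at most $\beta$ for large $C_2$. This case includes $\vy=\vo$. If $\tilde q(\vy)>B$, then (d) and $b^2\ge k(d+2b)$ give
\[
\PR{q(\vx)-d\le q(\vy)/2}\le e^{-Bk/16}\le\beta/2 .
\]
Since $\bar\omega(\vy)\ge\beta$ and $r\le b$, it follows that $\E[\omega^+(\vx)F(\vx)]\ge(\beta/2)((1+\tilde q(\vy))/4)^k$. For large $C_2$ this is at least twice the right side of \eqref{eq:err}. We have shown that
\begin{equation}\label{eq:sand}
\tfrac12\E[\omega^+F\mid\vy]\le\E[\omega^+\,Wf\mid\vy]+\beta\ \text{ for regular }\vy,
\qquad\E_0[\omega^-\,Wf]\le\E F(\vg)+\beta .
\end{equation}

\paragraph*{Step 6: Conclusion.}
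Let $X=\sum_j\mu_j\vc_j^T\vxi_j(\vw)$ be the clipped version of $\operatorname{Re}f(\vw)$. Recall that $\E[f(\vw)\mid\vx]=Wf(\vx)$. By \eqref{eq:reg}, replacing $Wf$ by $X$ in \eqref{eq:sand} costs at most $M/\sqrt R\le\beta$. By \eqref{eq:second} and \eqref{eq:irr}, $|\E[\omega^+X1_{\rm irr}]|\le M\sqrt{3\beta M}$. Using \eqref{eq:first} and then \eqref{eq:EF}, we get
\begin{align*}
\tfrac12\E[\omega^+F1_{\rm reg}]&\le\E[\omega^+X]+2\beta+M\sqrt{3\beta M}\\
&\le K\,\E_0[\omega^-X]+3\beta+M\sqrt{3\beta M}\\
&\le K(6e^{-\kappa}+2\beta)+3\beta+M\sqrt{3\beta M}.
\end{align*}
Given $\vx$, the probability of rejection is at most $2\omega^+(\vx)$. For an accurate run and large $C_1$, the probability in \eqref{eq:univ} is therefore at most
\[
2\,\E[\omega^+F1_{\rm reg}]+6\beta\le(24K+1)e^{-\kappa}.
\]
Adding $e^{-\kappa}/2$ for inaccurate runs and inserting $K=8/\alpha$ completes the proof.\qed

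\section*{Appendix B: Proof of Thm.~\ref{thm:out}}

\paragraph*{Step 1: Reduction to i.i.d.\ samples.}
Draw the $n$ training indices uniformly with replacement. The expected fraction of errors is the error probability at one further uniform index. These $n+1$ indices are distinct except with probability at most $n^2/N$. When they are distinct, their observations are independent. At the cost of an additive error $n^2/N$, we may thus assume that the training points and the test point are i.i.d., with $\vy$ distributed as $\vy_j$ for uniform $j$. We may also enlarge each $S_l$ to dimension $d$.

\paragraph*{Step 2: Scaling.}
For a large constant $C'=C'(\rho)$, set
\[
\eta=\rho/20,\qquad\kappa=(1+2\eta)\log L+C'\log(1/\epsilon),\qquad\alpha=(\epsilon/4)^2e^{-\eta\kappa}.
\]
Let $r=r(d,\kappa)$ and $s=(1+\eta)r$. We have $(1+3\eta)^2(1+\eta)^2(1+2\eta)\le1+\rho$. So for large $C$, fact (e) and \eqref{eq:cond} imply $(1+3\eta)s\le m/\sigma^2$. Multiply the data by $\sqrt{s(1+\sigma^2)}$. The signal becomes $\sqrt s\,\vy$, and the noise variance per coordinate is at most $1/(1+3\eta)$. After adding noise, we can apply Thm.~\ref{thm:univ}.

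\paragraph*{Step 3: Error probabilities.}
By (d) and (e), an inlier from $S_l$ fails the matched detector for $S_l$ with probability at most $e^{-\eta^2\kappa/8}\le\epsilon/4$. By \eqref{eq:univ}, the probability that BPT rejects a point accepted by one of the $L$ matched detectors is at most $200Le^{-\kappa}/\alpha\le\epsilon/4$.

An outlier enters the test with law $\GN(\vo,(1+s/m)\mI)$. By (e), $s\le10(d+\kappa)$ and $s^2\le80\kappa(d+\kappa)$. For small $c$ we thus have $s\le m/2$ and $s^2/m\le\eta\kappa$. The likelihood ratio of this law to $\GN(\vo,\mI)$ has second moment
\[
(1-s^2/m^2)^{-m/2}\le e^{s^2/m}\le e^{\eta\kappa}.
\]
By the Cauchy--Schwarz inequality, an outlier is accepted with probability at most $\sqrt{\alpha e^{\eta\kappa}}=\epsilon/4$. Finally, $n^2/N\le\epsilon/4$ for large $C$.\qed

\section*{Appendix C: Proof of Thm.~\ref{thm:conv}}

We use the soft covering argument of \cite{hv}. Put $s=m/\sigma^2$ and $I=I(d,s)$, and rescale the noise to be standard, with density $p_0$. Let $p_S$ be the density of $\sqrt s\,\vu+\vg$ for $\vu$ uniform on the unit sphere of $S$. Let $\bar p$ be its average over a uniformly random $S$.

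\paragraph*{Step 1: $\bar p$ is close to the outlier law.}
The outlier law is obtained from $\bar p$ by replacing $s$ with the random value $s\chi_m^2/m$. Both laws are rotation invariant, so it suffices to compare squared norms. The noncentral chi-square density $f_{m,s}$ is a Poisson mixture of the densities $f_{n,0}$ with $n\ge m$, and $\partial_sf_{m,s}=(f_{m+2,s}-f_{m,s})/2$. Furthermore,
\[
\norm{f_{n+2,0}-f_{n,0}}_{L^1}=\E|\chi_n^2/n-1|\le\sqrt{2/m}.
\]
The total variation distance is thus at most $\frac14\sqrt{2/m}\;\E|s\chi_m^2/m-s|\le s/(2m)$. This tends to zero, since $s\le d+5\log L$ by (e).

\paragraph*{Step 2: The likelihood ratio.}
We have $p_S/p_0=e^{-s/2}\,\E_\vu\cosh(\sqrt s\,\ip{\vu}{\vx})$, and the second factor increases with $s$. Replacing $s$ with $s'=s\chi_d^2/d$ and averaging gives the likelihood ratio $e^{Y}$ of $\GN(\vo,\mI+(s/d)\mP_S)$, where
\[
Y=\frac{s\norm{\mP_S\vx}^2}{2(d+s)}-\frac d2\log\Big(1+\frac sd\Big).
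\]
Hence $e^Y\ge e^{-1/2}\,\PR{s\le s'\le s+1}\,p_S/p_0$. The density of $\chi_d^2$ is at least a constant times $d^{-1/2}$ on $[d,d+\sqrt d]$, and $s/\sqrt d\le1+5I$ by (e). Therefore $p_S/p_0\le C(1+I)e^Y$ with $C$ absolute.

Under $p_S$, the variable $Y$ has mean $I$ and variance at most $4I$. Under $\bar p$, the ratio $p_0/\bar p$ has mean $1$. Put $a=(\rho/4)\log L$ and $Z=C(1+I)e^{I+2a}$. For random $S$ and $\vx\sim p_S$, we obtain
\[
\PR{p_S(\vx)>Z\bar p(\vx)}\le4I/a^2+e^{-a}\to0 .
\]

\paragraph*{Step 3: Random subspaces.}
Draw $S_1,\dots,S_L$ independently and uniformly. At each $\vx$, the truncated density $p_S1_{\{p_S\le Z\bar p\}}$ has variance at most $Z\bar p^2$. The expected total variation distance between $\frac1L\sum_lp_{S_l}$ and $\bar p$ is therefore at most
\[
\PR{p_S>Z\bar p}+\tfrac12\sqrt{Z/L}.
\]
This tends to zero because $Z\le C(1+\log L)L^{1-\rho/2}$. Some choice of the subspaces does at least as well as the average.\qed

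\section*{Appendix D: Proof of Thm.~\ref{thm:den}}

Put $a=\epsilon/7$ and $\ell=\lceil2\log(32L/a)\rceil$, and let $S_1,\dots,S_L$ attain $\OPT$. Our estimates lie in the unit ball. As in Appendix B, we may work with i.i.d.\ samples, at a cost of $4n^2/N\le a$ in the error.

\paragraph*{Step 1: A test.}
Let $\vr$ be a bounded random vector, observed as $\vx=\vr+\vg/\sqrt2$. Train BPT with $\eta=1/3$, $\alpha=e^{-\ell}$, and $\kappa=2\ell+6$. For a large absolute constant $C'$, put
\[
\Theta=C'\sqrt{\ell(d+\ell)},\qquad\pi=\PR{\max_l\norm{\mP_{S_l}\vr}^2\ge\Theta}.
\]
By (d) and (e), if $\norm{\mP_{S_l}\vr}^2\ge\Theta$, the matched detector for $S_l$ misses $\vr+\vg$ with probability at most $e^{-\ell}/2$. By Thm.~\ref{thm:univ}, the test accepts $\vr+\vg$ with probability at least $\pi-Le^{-\ell}$, and it accepts $\vg$ with probability at most $e^{-\ell}$.

\paragraph*{Step 2: From the test to a weak denoiser.}
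We use the F\"ollmer drift; see \cite{lehec}. Given the training data, let $p(\vv)$ be the probability that $\vv$ is accepted. Put $Z=e^{\ell/2}$ and, for $0\le t\le1/2$,
\[
U_t(\vv)=\log\big(1+Z\,\E p(\vv+\sqrt{1-t}\,\vz)\big),\qquad
\vx_t=2t\vx+\sqrt{t-2t^2}\,\vz',\qquad\vu_t=\nabla U_t(\vx_t).
\]
Given $\vr$, we have $\vx_t\sim\GN(2t\vr,t\mI)$. The function $e^{U_t}$ is at least $1$, has bounded derivatives, and solves the backward heat equation. Conditionally on $\vr$ and the training data, It\^o's formula therefore gives
\[
\frac{d}{dt}\E U_t(\vx_t)=\E\Big[2\ip{\vr}{\vu_t}-\frac12\norm{\vu_t}^2\Big]=2\norm{\vr}^2-2\,\E\norm{\vr-\vu_t/2}^2 .
\]
For $t$ uniform on $[0,1/2]$, it follows that
\[
\E\norm{\vr-\vu_t/2}^2=\norm{\vr}^2-\E U_{1/2}(\vx)+U_0(\vo).
\]
By concavity, $\E U_{1/2}(\vx)\ge\log(1+Z)\,\E p(\vr+\vg)$. Also, $U_0(\vo)\le Z\,\E p(\vg)$.

The vector $\sqrt{1-t}\,\vu_t$ is the mean of the Gaussian law reweighted by $1+Zp(\vx_t+\sqrt{1-t}\,\vz)$. To sample from this law, keep a draw $\vz$ if the test accepts $\vx_t+\sqrt{1-t}\,\vz$, and otherwise keep it with probability $1/(1+Z)$. Averaging $\lceil mZ(1+Z)\rceil$ kept draws gives an unbiased estimate $\mathcal D(\vx)$ of $\vu_t/2$ with total variance at most $1/Z$. Taking expectations over $\vr$ and the training data, we conclude that
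\begin{equation}\label{eq:weak}
\E\norm{\vr-\mathcal D(\vx)}^2\le\E\norm{\vr}^2-\frac\ell2\big(\pi-Le^{-\ell}\big)+2e^{-\ell/2}.
\end{equation}

\paragraph*{Step 3: Iteration.}
We iterate as in the relaxed greedy algorithm \cite{bcdd}. Put
\[
\gamma^2=\Theta/a^2,\qquad\nu=\ell/(16\gamma^2)\le a^2/16,\qquad J=\lceil\nu^{-1}\log(1/a)\rceil .
\]
Then $J\gamma^2=O((d+\ell)a^{-4}\log(1/a))=O((d+\log L)\epsilon^{-5})$. By \eqref{eq:dencond}, each observation can be split into $J$ copies $\vx^{(1)},\dots,\vx^{(J)}$ with independent noise of covariance $\mI/(2\gamma^2)$.

Start from $\hat\vy^{(0)}=\vo$. In round $j$, put $\vv=(1-\nu)\hat\vy^{(j-1)}$ and $\vr=\vy-\vv$. Then $\gamma(\vx^{(j)}-\vv)$ is $\gamma\vr$ plus independent noise of covariance $\mI/2$. Train a denoiser $\mathcal D_j$ for the signal $\gamma\vr$, using fresh samples passed through the earlier rounds. Let $\hat\vy^{(j)}$ be the projection onto the unit ball of
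\[
\vv+\gamma^{-1}\mathcal D_j\big(\gamma(\vx^{(j)}-\vv)\big).
\]
Write $E_j=\E\norm{\vy-\hat\vy^{(j)}}^2$ and $\pi=\PR{\max_l\norm{\mP_{S_l}\vr}\ge a}$. Applying \eqref{eq:weak} conditionally on the earlier training gives
\begin{equation}\label{eq:round}
E_j\le\E\norm{\vr}^2-8\nu\pi+2\nu a .
\end{equation}

Let $S_l$ be the subspace nearest to $\vy$. Since $(1-\nu)(\vy-\hat\vy^{(j-1)})=\vr-\nu\vy$,
\[
\norm{\vr}^2-(1-\nu)^2\norm{\vy-\hat\vy^{(j-1)}}^2\le2\nu\ip{\vr}{\vy}\le\nu\big(2\norm{\mP_{S_l}\vr}+\norm{\vr}^2+\norm{\vy-\mP_{S_l}\vy}^2\big).
\]
As $\norm{\vr}\le2$, we have $\E\norm{\mP_{S_l}\vr}\le a+2\pi$. Hence
\[
\E\norm{\vr}^2\le(1-\nu)E_{j-1}+\frac\nu{1-\nu}(\OPT+2a+4\pi)\le(1-\nu)E_{j-1}+\nu(\OPT+3a)+8\nu\pi .
\]
With \eqref{eq:round}, this gives $E_j\le(1-\nu)E_{j-1}+\nu(\OPT+5a)$, so $E_J\le\OPT+6a$. Adding the cost $a$ of the i.i.d.\ reduction proves the error bound. Since $\eta=1/3$ and $J$ is polynomial in $m/\epsilon$, the sample size and running time are as claimed.

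\paragraph*{Step 4: The converse.}
Put $s=m/\sigma^2$. We may assume $s\le d_*/2$, so that $\lambda=\sqrt{sd_*/2}\le d_*/2$. We first find a distribution for which independent draws satisfy
\[
\E e^{\lambda\ip{\vy}{\vy'}}\le e^{\lambda^2/d_*}.
\]
If $d_*=d$, the uniform distribution on the unit sphere of one subspace works. If $d_*=\log L$, take the uniform distribution on $L$ random unit vectors and their negatives. Averaged over these vectors, the left side is at most
\[
e^{\lambda^2/(2m)}+\frac{\lambda^2e^{\lambda}}{2L}\le e^{\lambda^2/(2d_*)}+\frac{\lambda^2}{2d_*}\le e^{\lambda^2/d_*},
\]
so some choice works.

Now let $\vy'$ be drawn from the posterior of $\vy$ given $\vy+\ve$. The minimum mean squared error equals $1-\E\ip{\vy}{\vy'}$. The mutual information between $\vy$ and $\vy'$ is at most $s/2$. The Donsker--Varadhan inequality gives $\lambda\,\E\ip{\vy}{\vy'}\le s/2+\lambda^2/d_*$, that is, $\E\ip{\vy}{\vy'}\le\sqrt{2s/d_*}$. The other data points are independent of $(\vy,\ve)$ and do not help.\qed

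\end{document}
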